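\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{ICP initialization under partial overlap\\ in near--linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that two unlabelled point clouds can be registered in near--linear time once they share a constant fraction of their points, however the other points are placed. For $n$--point clouds in $\R^3$ and fixed $\varepsilon>0$, a randomized $O(n\log n)$ algorithm finds a rigid motion that matches at most $\varepsilon n$ fewer points than the best one. The same holds in every fixed dimension $d$ unless the common part concentrates on fewer than $2^d$ flats of codimension two, in which case a factor of at most $2^d$ is lost. Nothing is assumed about covariance matrices or symmetries. The method attaches a bounded number of frames to each point, and grows them by searching for neighbors among their ellipsoids. A variant running in almost linear time tolerates noise, with a H\"older loss of accuracy.
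\end{abstract}

\section{Introduction}

To register two point clouds $P,Q\subset\R^d$ is to find a rigid motion that lays one on the other. The standard tool, the Iterative Closest Point (ICP) algorithm \cite{BM}, is a local method and needs a good initial motion.

Kolpakov and Werman \cite{KW} obtain one by aligning the covariance ellipsoids of the clouds and testing $2^d$ reflections. Their method is fast because each cloud produces its own short list of frames, without looking at the other. It needs a simple spectrum, and it needs the unshared points to change the covariance only slightly. A single distant extra point can defeat it. We ask whether short lists of frames still exist when most points of both clouds are arbitrary.

The corresponding optimization problem is the \emph{largest common point set} problem. For a motion $g$ put
\[
Z(g)=\{p\in P: gp\in Q\},\quad \LCP=\max_g|Z(g)|.
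\]
Let $|P|,|Q|\le n$. The case relevant to registration is $\LCP=\Omega(n)$.

Exact algorithms were given in \cite{ATT}. For large overlap in $\R^3$, Choi and Goyal \cite{CG} reach deterministic time $n^{11/3+o(1)}$. For noisy, separated clouds they approximate the overlap in time $O(n^5\log n)$, with six times the input tolerance. Random sampling \cite{IR} removes the search for a base tuple in $P$, but its congruent copies must still be found in $Q$. In $\R^3$ the 4PCS method \cite{AMC} does so in time $O(n^2)$ plus the number of copies. Its successor \cite{MAM} is sensitive to the number of pairs at a given distance, which can be superlinear. In general dimension, enumerating witness tuples takes time $n^{O(d)}$ \cite{JMKF}. Nearest neighbors are known to be fast on random planar inputs \cite{WLI}, and local reference frames are widely used as a heuristic \cite{TSD}. We know of no earlier near--linear worst--case guarantee for $d\ge3$.

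This paper proves the following for every fixed $d$ and $\varepsilon$.
\begin{itemize}
\item A bounded number of frames per point suffices to detect every large overlap with every other cloud of comparable size (Theorem~\ref{frames}).
\item In time $O(n\log n)$ one can match $\LCP-\varepsilon n$ points if $d\le3$, or if the overlap does not concentrate on a few flats. One can always match $2^{-d}\LCP-\varepsilon n$ points (Theorem~\ref{approx}).
\item Only $O(n)$ motions have a large overlap that does not concentrate in this way. In $\R^3$ a large optimum is found exactly and deterministically in time $O(n^2\log n)$ (Theorem~\ref{exact}).
\item For every $\gamma>0$, noise $\delta$ can be handled in time $n^{1+\gamma}\log^{O(1)}(1/\delta)$ with accuracy $O(\delta^c)$, where $c=c(d,\gamma)>0$ (Theorems~\ref{noisyframes} and~\ref{super}).
\end{itemize}

Two ingredients are borrowed. Nearest neighbor balls overlap boundedly, a classical fact \cite{MTTV}. Neighbors in a Grassmannian were used by Kim and Rote \cite{KR} to test exact congruence in $\R^4$. Their test makes canonical choices, which outliers destroy. Our point is that a bounded list of neighboring subspaces survives the outliers.

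\section{Main algorithm}

Fix $d\ge2$. Constants, including those in $O(\cdot)$, may depend on $d$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We compute in the real RAM with square roots. Clouds are nonempty sets of at most $n$ points, $n\ge 2$, and $0<\varepsilon\le1/2$. A \emph{motion} is a map $gx=Ux+b$ with $U\in\mathrm{O}(d)$, and a \emph{flat} is an affine subspace.

A \emph{$k$--frame} is a $d\times k$ matrix $V$ with orthonormal columns, where $k=0$ is allowed. Its \emph{ellipsoid} $E(V)=VV^t$ is the orthogonal projector onto $\spn V$. A $k$--frame $V$ at $p\in P$ and a $k$--frame $W$ at $q\in Q$ \emph{propose} the map $p+Vx\mapsto q+Wx$, which we extend to a motion arbitrarily. A frame $V$ at $z\in Z(g)$ is \emph{repeated} if $UV$ is a frame at $gz$. These two frames then propose a motion that agrees with $g$ on the flat $z+\spn V$.

A \emph{weighted set} is a finite $X\subset\R^D$ with positive integer weights $w_X$. Here $D$ will be $d$ or $d^2$. For $j\ge0$ let $X_j=\{x:w_X(x)\ge2^j\}$. Given an integer $K\ge2$, the list $\Nb_X(x)$ consists of
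\begin{itemize}
\item the $K$ heaviest points of $X$, and
\item the $K$ points of $X_j\setminus\{x\}$ nearest to $x$, for every $j\ge0$ with $w_X(x)/(2K)<2^j\le w_X(x)$.
\end{itemize}
Ties are broken arbitrarily, and if fewer than $K$ points are available we take all of them. A list has at most $K(3+\log K)$ entries. The $K$ nearest neighbors of all points of an $m$--point set can be found in time $O(Km\log m)$ in fixed dimension \cite{CK}. If $X$ has total weight at most $N$, then $\sum_j|X_j|\le N$, so all lists take time $O(KN\log N)$.

We build frames one column at a time. To \emph{extend} a $k$--frame $V$ at $p$ by a vector $a$, we normalize $(I-E(V))a$, append it to $V$, and store the result in $\mathcal F_{k+1}(p)$. If $(I-E(V))a=0$ we do nothing.

The spatial neighbors of $p$ may all lie in $p+\spn V$, and then they give no new column. So we also look at frames, anywhere in the cloud, whose \emph{ellipsoids} are close to $E(V)$. The constant $C_*$ below is chosen in Section~\ref{correct}.

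\begin{algorithm}
\caption{Frame initialization ({\it F--Init})}
\begin{algorithmic}
\State $\mathcal F_0(p)\gets\{\text{empty frame}\}$ for all $p\in P$; $L_0\gets1$
\For{$k=0,\dots,d-2$}
\State $K\gets\lceil C_*L_k/\varepsilon\rceil$
\State $L_{k+1}\gets(d+1)K(3+\log K)L_k$
\State $X\gets$ the ellipsoids of all $k$--frames, each weighted by the number of points that carry it
\State For $E\in X$, let $X^E$ be the set of all $(I-E)p$ with $p$ carrying $E$, weighted by multiplicity
\For{$p\in P$ and $V\in\mathcal F_k(p)$}
\State $E\gets E(V)$; $x\gets(I-E)p$
\State (R) For each $E'\in\Nb_X(E)$ and each column $v$ of $V$, extend $V$ by $E'v$. If $k=1$, use instead the two unit vectors in the range of $E'$.
\State (T) For each $x'\in\Nb_{X^E}(x)$, extend $V$ by $x'-x$.
\EndFor
\EndFor
\State $\mathcal F_d(p)\gets$ both completions of each frame in $\mathcal F_{d-1}(p)$
\end{algorithmic}
\end{algorithm}

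The frames at $p$ are all those in $\mathcal F_0(p),\dots,\mathcal F_d(p)$. We have $|\mathcal F_k(p)|\le L_k$ for $k<d$, so each point has at most $L=\varepsilon^{-O(1)}$ frames, independently of $n$. Up to powers of $\log(1/\varepsilon)$ the bound is $\varepsilon^{1-2^{d-1}}$, which is $\varepsilon^{-3}$ in $\R^3$. In round $k$ the set $X$ has weight at most $nL_k$, and so do all the $X^E$ together. Hence {\it F--Init} runs in deterministic time $\varepsilon^{-O(1)}n\log n$.

\section{Correctness of the algorithm}\label{correct}

Put $m_d=1+\sum_{k=2}^{d-2}\binom dk$. Thus $m_2=m_3=1$ and $m_d<2^d$.

\begin{theorem}\label{frames}
Run {\it F--Init} separately on $P$ and on $Q$. For every motion $g$ there are at most $m_d$ flats $A_i$, with $1\le\dim A_i\le d-2$, with the following property. All but at most $\varepsilon n+1$ points $z\in Z(g)$ carry a repeated frame $V$ for which $z+\spn V$ is either $\R^d$ or one of the $A_i$.
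\end{theorem}

We first show that the lists survive outliers. Let $X,Y\subset\R^D$ be weighted sets of total weight at most $N$ each, and let $\psi$ be an isometry of $\R^D$. Let $S\subset X\cap\psi^{-1}Y$ carry positive integer weights
\[
u(x)\le\min\{w_X(x),w_Y(\psi x)\}.
\]
Put $j(x)=\lfloor\log u(x)\rfloor$. The \emph{partner} $x^*$ of $x\in S$ is a point nearest to $x$ in $\{y\in S\setminus\{x\}:j(y)\ge j(x)\}$. Of any two points of $S$, one is eligible as the partner of the other. So at most one point has no partner.

\begin{lemma}\label{nb}
Apart from a set of $u$--weight $O(N/K)$, every $x\in S$ that has a partner satisfies $x^*\in\Nb_X(x)$ and $\psi x^*\in\Nb_Y(\psi x)$.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $X$. The points with $u(x)\le w_X(x)/K$ have $u$--weight at most $N/K$. For any other $x$, the index $j=j(x)$ is among those used in $\Nb_X(x)$, and $x^*\in X_j$. Let $B_x$ be the closed ball centered at $x$ with radius $\|x-x^*\|$. If $x^*\notin\Nb_X(x)$, then $B_x$ contains more than $K$ points of $X_j\setminus\{x\}$.

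Fix $j$. Suppose that $x\ne x'$, that $j(x)=j(x')=j$, and that $y\in B_x\cap B_{x'}$ differs from $x$ and $x'$. Then $\|x-x'\|$ is at least both radii, so it is the longest side of the triangle $xyx'$. The unit vectors from $y$ toward $x$ and $x'$ are therefore at distance at least $1$. By volume, there are at most $3^D$ unit vectors with such mutual distances. Hence
\[
\sum_{j(x)=j}|B_x\cap X_j\setminus\{x\}|\le3^D|X_j|.
\]
So at most $3^D|X_j|/K$ of the points with $j(x)=j$ fail in this way, and each has $u(x)<2^{j+1}$. Since $\sum_j2^j|X_j|\le2N$, their total weight is at most $4\cdot3^DN/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{frames}]
We construct sets $Z(g)=Z_0\supset Z_1\supset\dots\supset Z_{d-1}$ such that every point of $Z_k$ carries a repeated $k$--frame. A point that drops out is either \emph{discarded} or \emph{assigned} to the flat of its frame.

Consider round $k\le d-2$ and put $N=nL_k$. Choose one repeated $k$--frame $V_z$ for each $z\in Z_k$. Let $S$ be the set of the ellipsoids $E(V_z)$, and let $u(E)$ count the $z$ with $E(V_z)=E$. Lemma~\ref{nb} applies to the weighted sets $X$ and $Y$ of ellipsoids of $P$ and $Q$, with $\psi E=UEU^t$.

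Say that a rank $k$ projector $E'$ \emph{helps} $E$ if $EE'\ne E'E$, or if $k=1$ and $E'\ne E$. A symmetric matrix preserves the range of $E$ only if it commutes with $E$. So if $E'$ helps $E=E(V_z)$, one of the vectors used in rule (R) lies outside $\spn V_z$. Suppose also that $E'\in\Nb_X(E)$ and $\psi E'\in\Nb_Y(\psi E)$. Then (R) appends some column $v$ to $V_z$ in $P$, and appends $Uv$ to $UV_z$ in $Q$. We may thus put $z$ in $Z_{k+1}$.

\emph{Step 1: nearby ellipsoids.} By Lemma~\ref{nb}, after discarding $O(N/K)$ points, this deals with every ellipsoid whose partner helps it. Let $\mathcal E$ be the set of the other ellipsoids. Each $E\in\mathcal E$ has no partner or commutes with its partner. Distinct commuting projectors are at distance at least $1$, because they are diagonal in a common orthonormal basis. Hence, for distinct $E,E'\in\mathcal E$ with $j(E)\le j(E')$,
\[
\|E-E'\|\ge\|E-E^*\|\ge1.
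\]
All projectors have norm at most $\sqrt d$, so $|\mathcal E|=O(1)$.

\emph{Step 2: heavy ellipsoids.} Remove from $\mathcal E$ the ellipsoids with $u(E)\le N/K$ and discard their $O(N/K)$ points. Each remaining $E'$ is among the $K$ heaviest points of $X$, and $\psi E'$ is among the $K$ heaviest points of $Y$. They therefore appear in every list. Remove every $E$ that is helped by one of these $E'$, and put its points in $Z_{k+1}$. The ellipsoids left commute pairwise, so they are simultaneously diagonalizable. There are at most $\binom dk$ of them, and at most one if $k\le1$.

\emph{Step 3: parallel flats.} Fix one of these ellipsoids $E$. The isometry $x\mapsto Ux+(I-\psi E)b$ takes $(I-E)z$ to $(I-\psi E)gz$. Apply Lemma~\ref{nb} with this isometry to $X^E$ and $Y^{\psi E}$. The common set consists of the points $(I-E)z$ with $E(V_z)=E$, weighted by multiplicity. After discarding $O(N/K)$ points, whenever $x=(I-E)z$ has a partner, rule (T) extends $V_z$ by $x^*-x$ and $UV_z$ by $U(x^*-x)$. The vector $x^*-x$ is nonzero and orthogonal to $\spn V_z$, so we put $z$ in $Z_{k+1}$.

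At most one $x$ has no partner. All of its points $z$ have the same flat $z+\spn V_z$, and we assign them to it.

The round discards $O(N/K)$ points, which is at most $\varepsilon n/d$ if $C_*$ is large enough. Round $0$ assigns at most one point, which accounts for the term $+1$. The other rounds create at most $m_d$ flats in all. Finally, every completion of a repeated $(d-1)$--frame is a repeated $d$--frame.
\end{proof}

\section{Robustness to noise}\label{noise}

Now let $P$ and $Q$ lie in the unit ball. A \emph{$\delta$--match} $(g,Z,\varphi)$ consists of a motion $g$, a set $Z\subset P$, and an injection $\varphi\colon Z\to Q$ with $\|gz-\varphi(z)\|\le\delta$ for all $z\in Z$. The errors may be adversarial. In the statements about noise, constants may also depend on $\gamma$, and the RAM may take integer parts and roots.

\begin{theorem}\label{noisyframes}
For every $\gamma>0$ there are constants $c,C,M>0$ with the following property. Let $0<\delta\le1/2$ and $\tau=C\delta^c$. In deterministic time $O(Ln)$ one can attach to each point of a cloud at most
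\[
L=n^\gamma\bigl(\varepsilon^{-1}\log(1/\delta)\bigr)^{O(1)}
\]
frames, so that for every $\delta$--match between two clouds, all but $\varepsilon n$ points of $Z$ lie in sets $Z^0,\dots,Z^M\subset Z$ such that:
\begin{enumerate}
\item[(a)] for each $z\in Z^0$, some frames at $z$ and $\varphi(z)$ propose a motion within $\tau$ of $g$ on the whole unit ball;
\item[(b)] for $i\ge1$, the set $Z^i$ lies within $\tau$ of a flat of dimension at most $d-2$, and for each $z\in Z^i$ some frames at $z$ and $\varphi(z)$ propose a motion within $\tau$ of $g$ on $Z^i$.
\end{enumerate}
\end{theorem}

A nearest neighbor may now be as close as the noise, and then it defines no direction. We look instead for a scale at which the inliers form few clusters near a given one.

\subsection{Noisy neighbor lists}

Let $X$ be a family of at most $N$ points, with repetitions allowed, in a ball of radius $\sqrt d$ in $\R^D$. Fix positive integers $T,K$ and a noise level $\eta$ such that $\lambda=\eta^{1/(T+1)}\le1/4$. Put $\rho_t=\lambda^{T+1-t}$, so that $\rho_0=\eta$ and $\rho_T=\lambda$.

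For $0\le t<T$, divide $\R^D$ into congruent cubical \emph{cells} of diameter $\rho_t$. The weight of a cell is the number of members of $X$ in it. Choose a member of each nonempty cell as its representative. For each power of two $r\in[\eta,1/2]$, also divide $\R^D$ into cubical \emph{boxes} of side $r$. A cell belongs to the box that contains its representative.

The list $\Nb_X^\eta(x)$ contains, for all $t$ and $r$, the representatives of the $K$ heaviest cells of each box that meets the ball $B(x,2r)$. It has $O(KT\log(1/\eta))$ entries. All lists are obtained by sorting for each pair $(t,r)$.

\begin{lemma}\label{noisynb}
Let $X,Y$ be two such families and let $\psi$ be an isometry. Let $(x_i)_{i\in J}$ and $(y_i)_{i\in J}$ be subfamilies with $\|\psi x_i-y_i\|\le\eta$. Put $H=T(1+\log N)\log(1/\eta)$. Then $J$ can be partitioned into
\begin{itemize}
\item $O(HN^{1+1/T}/K)$ discarded indices;
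\item $O(T)$ clusters, in each of which all the $x_i$ lie within $\lambda$ of one of them;
\item linked indices $i$, for which there are $x'\in\Nb^\eta_X(x_i)$ and $y'\in\Nb^\eta_Y(y_i)$ such that $s=\|x'-x_i\|$ satisfies
\begin{equation}\label{link}
s\le1,\quad\eta\le2\lambda s,\quad\|\psi x'-y'\|\le10\lambda s.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $w_t(i)$ be the number of $i'\in J$ with $\|x_{i'}-x_i\|\le\rho_t$. Since $w_0(i)\ge1$ and $w_T(i)\le N$, there is $t=t(i)<T$ with
\[
w_{t+1}(i)\le N^{1/T}w_t(i).
\]
Put $j=j(i)=\lfloor\log w_t(i)\rfloor$. Among the $i'$ with $w_t(i')\ge2^j$ and $\|x_{i'}-x_i\|>\rho_{t+1}$, let $i^*$ minimize this distance. Call $i$ \emph{isolated} if there is no such $i'$, or if the minimum exceeds $1/2$.

Take two isolated indices with the same $t$, and apply the definition to the one with smaller $j$. Their points are at distance either at most $\rho_{t+1}\le\lambda$ or more than $1/2$. So the isolated indices form $O(1)$ clusters for each $t$.

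For any other $i$, let $r$ be the power of two with $r/2<\|x_{i^*}-x_i\|\le r$. Then $\rho_t\le r/4$. Call $(t,j,r)$ the \emph{type} of $i$. There are at most $H$ types. By the minimality of $i^*$, any point of the same type within $r/2$ of $x_i$ is within $\rho_{t+1}$ of it. So there are at most $2^{j+1}N^{1/T}$ such points. By covering, every ball of radius $R=(2+\sqrt D)r$ contains $O(2^jN^{1/T})$ points of this type.

Let $C_1$ bound the number of cells of diameter $\rho$ that can meet a ball of radius $2\rho$. Discard $i$ if $B(x_i,R)$ contains more than $K2^j/C_1$ members of $X$, or if $B(\psi x_i,R)$ contains more than $K2^j/C_1$ members of $Y$. For a given type, each member of $X$ or $Y$ lies in $O(2^jN^{1/T})$ of these balls. By double counting, we discard $O(N^{1+1/T}/K)$ indices of each type.

Let $i$ be one of the remaining indices. The ball $B(x_{i^*},\rho_t)$ contains at least $2^j$ members of $X$, and $B(\psi x_{i^*},2\rho_t)$ contains at least $2^j$ members of $Y$. Each of the two balls therefore meets a cell of diameter $\rho_t$ and weight at least $2^j/C_1$. The representatives $x'$ and $y'$ of these cells satisfy
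\[
\|x'-x_{i^*}\|\le2\rho_t,\qquad\|y'-\psi x_{i^*}\|\le3\rho_t.
\]
In particular $x'\in B(x_i,2r)$ and $y'\in B(y_i,2r)$.

All cells belonging to the box of $x'$ lie in $B(x_i,R)$, so at most $K$ of them have weight at least $2^j/C_1$. Hence $x'\in\Nb_X^\eta(x_i)$, and in the same way $y'\in\Nb^\eta_Y(y_i)$. Finally $\rho_{t+1}/2\le s\le1$, so $\eta\le\rho_t\le2\lambda s$. Together with $\|\psi x'-y'\|\le5\rho_t$ this gives (\ref{link}).
\end{proof}

\subsection{Noisy frames}

Put $\eta_0=\delta$. In round $k$ put
\[
\lambda=(2\eta_k)^{1/(T+1)},\quad\mu=(6\lambda)^{1/(T+1)},\quad\eta_{k+1}=C_2\mu,
\]
where $C_2$ is a large constant. Let $X$ be the family of ellipsoids, with one member for each $k$--frame at each point. We change the two rules of {\it F--Init} as follows.

(R) Extend $V$ by $E'v$, for every $E'\in\Nb_X^{2\eta_k}(E(V))$ and every column $v$ of $V$.

(T) Divide the space of matrices into cells of diameter $\lambda$, and take representatives $\widehat E\in X$ of the $K$ heaviest cells. For each $\widehat E$, form the family $\widehat X$ of the points $x_p=(I-\widehat E)p$, $p\in P$. Extend every $k$--frame at $p$ by $x'-x_p$, for every $x'\in\Nb^{6\lambda}_{\widehat X}(x_p)$.

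The parameters $K$ and $T$ are chosen at the end of the proof.

\begin{proof}[Proof of Theorem~\ref{noisyframes}]
Put $c=(T+1)^{-2(d-1)}$. All the numbers $\eta_k,\lambda,\mu$ are $O(\delta^c)$. We may assume that they are smaller than any prescribed constant. Otherwise a large $C$ makes $\tau\ge5$, and the empty frames satisfy (a). In particular $\delta\le2\eta_k\le\lambda\le\mu$.

We construct sets $Z=Z_0\supset\dots\supset Z_{d-1}$. Each $z\in Z_k$ will have $k$--frames $V_z$ at $z$ and $W_z$ at $\varphi(z)$ with $\|UV_z-W_z\|\le\eta_k$. This implies
\[
\|UE(V_z)U^t-E(W_z)\|\le2\eta_k.
\]
Let $L_k$ bound the number of $k$--frames per point, and put $N=nL_k$. Apply Lemma~\ref{noisynb} to the ellipsoids, with $J=Z_k$ and $\psi E=UEU^t$.

\emph{Linked ellipsoids.} Suppose that $z$ is linked through $E'$ in $P$ and $E''$ in $Q$. Write $E=E(V_z)$ and $s=\|E'-E\|$. Let $\kappa_l\in[0,1]$ be the eigenvalues of $V_z^tE'V_z$. Then $s^2=2\sum_l(1-\kappa_l)\le1$, so every $\kappa_l\ge1/2$, and
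\[
\|(I-E)E'V_z\|^2=\sum_l\kappa_l(1-\kappa_l)\ge s^2/4.
\]
Thus $a=(I-E)E'v$ has length at least $s/(2\sqrt d)$ for some column $v$ of $V_z$. Let $w$ be the corresponding column of $W_z$ and put $a'=(I-E(W_z))E''w$. By (\ref{link}),
\[
\|Ua-a'\|=O(\eta_k+\lambda s)=O(\lambda s).
\]
Hence $a'\ne0$, and
\begin{equation}\label{normalize}
\Bigl\|\frac{Ua}{\|a\|}-\frac{a'}{\|a'\|}\Bigr\|\le\frac{2\|Ua-a'\|}{\|a\|}.
\end{equation}
The right side is $O(\lambda)$, so rule (R) lets us put $z$ in $Z_{k+1}$.

\emph{Clusters of ellipsoids.} Discard the clusters with at most $C_1N/K$ points. In any other cluster, the $E(V_z)$ lie within $\lambda$ of some $E_0$, and the $E(W_z)$ lie within $2\lambda$ of $\psi E_0$. Each of these two balls meets a cell of weight more than $N/K$. So rule (T) uses a projector $\widehat E$ for $P$ and a projector $\widetilde E$ for $Q$ with
\[
\|\widehat E-E_0\|\le2\lambda,\qquad\|\widetilde E-\psi E_0\|\le3\lambda.
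\]
Put $x_z=(I-\widehat E)z$ and $y_z=(I-\widetilde E)\varphi(z)$. Then
\[
\|Ux_z+(I-\widetilde E)b-y_z\|\le5\lambda+\delta\le6\lambda.
\]
We can therefore apply Lemma~\ref{noisynb} again, with $J$ the cluster and with noise level $6\lambda$.

Suppose that $z$ is linked in this second application, and let $s=\|x'-x_z\|$. Then $\|U(x'-x_z)-(y'-y_z)\|\le12\mu s$. Put
\begin{align*}
a&=(I-E(V_z))(x'-x_z),\\
a'&=(I-E(W_z))(y'-y_z).
\end{align*}
Since $\widehat E(x'-x_z)=0$ and $\|E(V_z)-\widehat E\|\le3\lambda$, we have $\|a\|\ge s/2$. Also $\|Ua-a'\|=O(\mu s)$. By (\ref{normalize}) the new columns agree to within $O(\mu)$, so rule (T) lets us put $z$ in $Z_{k+1}$.

Each cluster of the second application becomes one of the sets $Z^i$, $i\ge1$. It lies within $\mu$ of a translate of the range of $\widehat E$, which has dimension $k\le d-2$. For $z,z'$ in it we can write $z'=z+V_z\xi+e$ with $\|\xi\|\le2$ and $\|e\|\le2\mu+6\lambda$. The motion $h$ proposed by $V_z$ and $W_z$ satisfies
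\[
\|hz'-gz'\|\le\delta+2\eta_k+2\|e\|=O(\mu).
\]
This is (b). All rounds together produce $M=O(T^2)$ such sets.

Put $Z^0=Z_{d-1}$. For $z\in Z^0$, let $v$ be a unit normal of $V_z$. Then $\|E(W_z)Uv\|\le2\eta_{d-1}$, so $Uv$ is within $O(\eta_{d-1})$ of a unit normal of $W_z$. The completed frames give (a).

\emph{Parameters.} Taking $H$ at noise level $\delta$, a round discards $O(THN^{1+1/T}/K)$ points. This is at most $\varepsilon n/d$ for a suitable $K=O(THN^{1/T}L_k/\varepsilon)$. The two rules give $L_{k+1}=O(L_kK^2T\log(1/\delta))$. So the number of frames per point, and the time per point, are at most
\[
\bigl(Tn^{1/T}\varepsilon^{-1}\log n\,\log(1/\delta)\bigr)^{C_3},
\]
where $C_3$ depends only on $d$. Take $T=\lceil2C_3/\gamma\rceil$.
\end{proof}

\section{Number of points discrepancy}

We return to exact coordinates. The two clouds may have different sizes, and nothing is assumed about their unshared points. Call a motion $g$ \emph{$\varepsilon$--spread} if every union of $m_d$ flats of dimension at most $d-2$ misses at least $\varepsilon n$ points of $Z(g)$. In $\R^3$ this says that every line misses $\varepsilon n$ of the common points.

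\begin{theorem}\label{approx}
In time $\varepsilon^{-O(1)}n\log n$ one can find a motion $h$ such that, with probability at least $0.99$,
\begin{enumerate}
\item[(i)] $|Z(h)|\ge\LCP/m_d-\varepsilon n$, and
\item[(ii)] $|Z(h)|\ge|Z(g)|-\varepsilon n$ for every $\varepsilon$--spread $g$.
\end{enumerate}
In particular $|Z(h)|\ge\LCP-\varepsilon n$ for all clouds in $\R^2$ and $\R^3$.
\end{theorem}

\begin{proof}
Put $\theta=\varepsilon/4$. If $\theta n<1$, we solve the problem exactly in time $n^{O(1)}=\varepsilon^{-O(1)}$ by trying all pairs of congruent tuples of at most $d+1$ points. So assume $\theta n\ge1$.

Run {\it F--Init} on both clouds with parameter $\theta$. Sample $\lceil7m_d/\theta\rceil$ points of $P$ uniformly and independently. Let $\mathcal H$ be the list of motions proposed by a frame at a sampled point and a frame at any point of $Q$. Then $|\mathcal H|=\varepsilon^{-O(1)}n$. The sample meets any given set of at least $\theta n/m_d$ points with probability at least $1-e^{-7}$.

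Fix $g$. By Theorem~\ref{frames}, one of two cases occurs.

\emph{Case A:} at least $\theta n$ points of $Z(g)$ carry a repeated $d$--frame. Then $g\in\mathcal H$ with probability at least $1-e^{-7}$.

\emph{Case B:} all but $3\theta n$ points of $Z(g)$ carry a repeated frame whose flat is one of the $A_i$. Then $g$ is not $\varepsilon$--spread. If $|Z(g)|\ge4\theta n$, some $A_i$ serves at least $(|Z(g)|-3\theta n)/m_d\ge\theta n/m_d$ points. With probability at least $1-e^{-7}$, some member of $\mathcal H$ agrees with $g$ on this $A_i$ and so matches all of these points.

Apply this to an optimal motion, and to a best $\varepsilon$--spread motion if there is one. Statement (i) is trivial if $\LCP<4\theta n$. It remains to select a member of $\mathcal H$ whose overlap is within $\theta n$ of the largest in $\mathcal H$.

We use median elimination \cite{EMM}. Given $m$ coins with unknown biases, it finds one whose bias is within $\theta$ of the largest, with probability at least $0.999$, using $O(m/\theta^2)$ tosses. To toss the coin $h\in\mathcal H$, pick a random $p\in P$ and test whether $hp\in Q$ by binary search in the lexicographically sorted $Q$. This takes time $O(\log n)$, and the bias is $|Z(h)|/|P|$. The total failure probability is below $0.01$.
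\end{proof}

Suppose that $d\le3$ or that $g$ is $\varepsilon$--spread, and that every other motion matches fewer than $|Z(g)|-\varepsilon n$ points. Then Theorem~\ref{approx} recovers $g$ itself, and with it the matching.

The frames also bound the number of good motions. In the plane, the bound in (i) below follows from the theorem of Guth and Katz \cite{GK}.

\begin{theorem}\label{exact}
\begin{enumerate}
\item[(i)] There are at most $\varepsilon^{-O(1)}n$ motions that are $\varepsilon$--spread.
\item[(ii)] Suppose that some optimal motion is $\varepsilon$--spread, or that $d\le3$ and $\LCP\ge\varepsilon n$. Then an optimal motion can be found deterministically in time $\varepsilon^{-O(1)}n^2\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep the notation of the previous proof. A spread motion is determined, up to a reflection, by the images of $d$ affinely independent points of $P$. So enumeration settles the case $\theta n<1$.

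Otherwise consider all pairs of $d$--frames, one from each cloud. There are at most $n^2L^2$ pairs, so at most $nL^2/\theta$ motions are proposed $\theta n$ times or more. These include all motions in Case A, and hence all $\varepsilon$--spread motions. This proves (i). We find these motions by sorting the proposals, and evaluate each in time $O(n\log n)$.

For (ii) it remains to treat an optimal $g$ in Case B with $d\le3$ and $\LCP\ge4\theta n$. Then $d=3$, and at least $\theta n$ repeated $1$--frames have the same line $\ell$ as their flat. Each cloud has at most $L/\theta$ lines that are the flat of so many frames, and both $\ell$ and $g\ell$ are among them.

Try every pair of such lines, with the four choices of axial and angular orientation. In cylindrical coordinates about the two lines, the motions in question are
\[
(r,t,\phi)\mapsto(r,t+t_0,\phi+\phi_0),
\]
with angles stored as unit complex numbers. A pair $(p,q)$ with equal radii $r>0$ votes for one value of $(t_0,\phi_0)$. A pair with $r=0$ votes for one value of $t_0$. The overlap of a motion is the sum of its two vote counts, and sorting the votes finds the maximum in time $O(n^2\log n)$.
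\end{proof}

The order $n$ in (i) is attained. Let $P=Q$ consist of $n$ equally spaced points of the curve $(e^{it},e^{2it},\dots,e^{\lfloor d/2\rfloor it})$ in $\R^{2\lfloor d/2\rfloor}\subset\R^d$. This set has $n$ symmetries, and a flat of dimension $d-2$ contains at most $d$ of its points.

\section{Superposition of errors}

We now allow noise and unshared points together. Let $P,Q$ lie in the unit ball, and let $\gamma,\tau,M$ be as in Theorem~\ref{noisyframes}, with $\tau\ge\delta$.

\begin{theorem}\label{super}
Let $(g,Z,\varphi)$ be an unknown $\delta$--match. In time $n^{1+\gamma}(\varepsilon^{-1}\log(1/\delta))^{O(1)}$ one can compute a list $\mathcal H$ and a motion $h\in\mathcal H$ such that the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(i)] The motion $h$ brings at least $|Z|/M-\varepsilon n$ points of $P$ within $4\sqrt d\,\tau$ of $Q$.
\item[(ii)] Suppose that the $\tau$--neighborhoods of any $M$ flats of dimension at most $d-2$ together miss at least $\varepsilon n$ points of $Z$. Then the count in (i) is at least $|Z|-\varepsilon n$, and $\mathcal H$ contains a motion within $\tau$ of $g$ on the unit ball.
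\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{noisyframes} with $\theta=\varepsilon/4$ in place of $\varepsilon$. Form $\mathcal H$ as before, from $\lceil7M/\theta\rceil$ random points of $P$.

If $|Z^0|\ge\theta n$, the sample meets $Z^0$ with probability at least $1-e^{-7}$. Then some member of $\mathcal H$ is within $\tau$ of $g$, and brings all of $Z$ within $2\tau$ of $Q$.

Otherwise $Z^1,\dots,Z^M$ cover all but $2\theta n$ points of $Z$, and the hypothesis of (ii) fails. We may assume $|Z|\ge4\theta n$. The largest $Z^i$ has at least $(|Z|-2\theta n)/M$ points. With the same probability, some member of $\mathcal H$ brings this set within $2\tau$ of $Q$.

Select $h$ by median elimination, using a grid of side $2\tau$. A toss succeeds if the cube containing $hp$, or a cube touching it, contains a point of $Q$. It succeeds whenever $hp$ is within $2\tau$ of $Q$, and only if $hp$ is within $4\sqrt d\,\tau$ of $Q$. The selection loses at most $\theta n$ points.
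\end{proof}

If the points of $Q$ are more than $4\tau$ apart, ICP started from the motion provided by (ii) matches every $z\in Z$ to $\varphi(z)$ in its first step. The additive and multiplicative Gaussian noise of \cite{KW}, with variance $\sigma^2$, moves every point of a cloud in the unit ball by $O(\sigma\sqrt{\log n})$ with probability at least $1-1/n$. So both are covered with $\delta=O(\sigma\sqrt{\log n})$.

\section{Possible modifications}

To exclude reflections, drop the proposals of $d$--frames that reverse orientation, and extend all other proposals so as to preserve it. The proofs of Theorems~\ref{approx} and~\ref{super} are unchanged. Two other natural improvements are impossible.

\emph{The number of flats must be exponential in $d$.} Let $d=2m\ge4$, $k=\lfloor m/2\rfloor$, and identify $\R^d$ with $\mathbb C^m$. For each $k$--subset $B$ of the coordinates, let $P_B$ consist of the vectors with $\nu$--th roots of unity in $B$ and zeros elsewhere. Put $P=Q=\bigcup_BP_B$. Attach at most $L$ frames to each point, by any rule. Let $g$ multiply the coordinates by independent uniform $\nu$--th roots of unity, so that $Z(g)=P$.

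Suppose that a frame $V$ at $z\in P_B$ has a nonzero coordinate outside $B$. Given $gz$, the frame $gV$ is uniformly distributed on at least $\nu$ values. So $V$ is repeated with probability at most $L/\nu$. Hence for some $g$, all but $nL^2/\nu$ points have all their repeated frames inside their own subspace $\mathbb C^B$. This subspace contains no point of another $P_{B'}$. For small fixed $\varepsilon$, fixed $L$ and $\nu\to\infty$, the conclusion of Theorem~\ref{frames} therefore needs $\binom mk$ flats. The same example has $\nu^m=\Omega(n^2)$ symmetries, so Theorem~\ref{exact}(i) needs the spread condition.

\emph{The H\"older exponent cannot exceed $1/2$.} Let $G=(\ell/\nu)\{1,\dots,\nu\}^d$ with $\ell$ small, and let $P=Q=G\cup(G+e_1/2)$. Take $t,w\in(\ell/\nu)\{0,\dots,\lfloor\nu/4\rfloor\}^d$ with $w\perp e_1$. Rotate $e_1$ toward $w$ by the angle $2\|w\|$, and then translate by $t$. Up to an error $\delta=O(\ell^2)$, this shifts the first grid by $t$ and the second by $t+w$.

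We obtain $\Omega(n^{2-1/d})$ motions, each with a $\delta$--match of size at least $2^{-d}n$. Let $\ell=n^{-A}$ with $A$ large. Any two of these motions then differ by $\Omega(\ell/\nu)$ somewhere in the unit ball. If $c>1/2$, then $\tau=o(\ell/\nu)$. The $\tau$--neighborhood of a flat of dimension $d-2$ contains only $O(\nu^{d-2})$ points, so Theorem~\ref{super}(ii) applies to every one of these motions with $\varepsilon=2^{-d-1}$. The list $\mathcal H$ would have expected size $\Omega(n^{2-1/d})$, which is impossible for $\gamma<1-1/d$.

\section{Conclusion}

A bounded number of frames at each point can take the place of the principal axes of a cloud. These frames need no spectral gap and survive any constant fraction of arbitrary outliers. They give an $O(n\log n)$ approximation scheme for registration with large overlap in $\R^3$, and in every fixed dimension when the overlap is spread.

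The results are asymptotic, and we report no experiments. The constants are large, and the exponent $c$ obtained here is far below the upper bound $1/2$. Its best value remains open, as does the best ratio attainable in near--linear time for degenerate overlaps when $d\ge4$.

\end{document}
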